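\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\ls}{\lesssim}
\newcommand{\smin}{s_{\min}}
\newcommand{\smax}{s_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nnz}{\mathsf{nnz}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tEval}{\mathcal{T}_{\mathrm{eval}}}
\newcommand{\Halve}{\textsc{Halve}}

\title{Sparsifying generalized linear models by peeling and halving}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $F(x)=f_1(\ip{a_1}{x})+\cdots+f_m(\ip{a_m}{x})$ on $\R^n$, where each $\sqrt{f_i}$ is auto-Lipschitz and grows at least polynomially. Jambulapati, Lee, Liu, and Sidford proved that, on a prescribed range of its values, $F$ has an efficiently computable $(1+\e)$-approximation with $n/\e^2$ terms, up to logarithmic factors. We give a short proof of their theorem, with the same sparsity and running time.

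In place of multiscale Lewis weights, we make one pass through the scales, set aside the rows of large ordinary leverage score, and randomly halve the rest. The existence proof needs only linear algebra and Hoeffding's inequality. Its constants are polynomial in the growth parameters, which improves the dependence on $n$ for the Tukey loss from $n^{1+o(1)}$ to $n(\log n)^{O(1)}$.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Many regression problems ask for a minimizer of a \emph{generalized linear model},
\begin{equation}\label{eq:glm}
F(x):=\sum_{i=1}^m f_i(\ip{a_i}{x})\,,
\end{equation}
given by rows $a_1,\ldots,a_m\in\R^n$ and losses $f_1,\ldots,f_m:\R\to\R_+$. (Affine shifts cost one extra dimension.) If $m$ is much larger than $n$, one would like first to replace $F$ by a \emph{sparsifier}: a reweighted sum of few of its terms that agrees with $F$ up to a factor $1\pm\e$.

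For $f_i(z)=|z|^p$ with $0<p\le2$, sparsifiers of size near-linear in $n$ are classical \cite{BLM89,Tal90,SZ01}, and size linear in $n$ has recently been achieved \cite{RR26,DK26}. These results use the homogeneity of the loss. For the Huber loss, the bound stood at about $n^{1.172}$ \cite{MMWY22} until Jambulapati, Lee, Liu, and Sidford \cite{JLLS24} obtained near-linear size for a broad class of non-homogeneous losses. Their proof constructs an analog of Lewis weights at every scale, with the weights at adjacent scales coupled to each other. The quantum algorithm of \cite{LJ25} builds on the same construction, and we know of no other proof.

We show that these weights can be dispensed with, in both the analysis and the algorithm.

\subsection{Hypotheses and results}

The hypotheses of \cite{JLLS24} are the following conditions on a function $h:\R\to\R_+$, with parameters $L\ge1$ and $c,\theta>0$.
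\begin{enumerate}[label=(P\arabic*)]
\item\label{P1} ($L$-auto-Lipschitz) For $z,z'\in\R$, one has $|h(z)-h(z')|\le L\,h(z-z')$.
\item\label{P2} (Lower $\theta$-homogeneous) For $z\in\R$ and $\lambda\ge1$, one has $h(\lambda z)\ge c\lambda^\theta h(z)$.
\end{enumerate}
Decreasing $c$ or $\theta$ only weakens \ref{P2}, so we assume $c,\theta\le1$. Throughout, $a\ls b$ means $a\le(2L/(c\theta))^{O(1)}\,b$ with an absolute exponent. The notation $\tilde O(\cdot)$ hides such factors, as well as powers of $\log(mn/\e)$.

\begin{theorem}[{\cite[Theorem 1.1]{JLLS24}}]\label{thm:main}
Let $F$ be as in \eqref{eq:glm}, with every $\sqrt{f_i}$ satisfying \ref{P1} and \ref{P2}. Let $0<\e<\frac12$ and $0<\smin<\smax$. Then there is $w\in\R_+^m$ such that
\[
\Big|F(x)-\sum_{i=1}^m w_if_i(\ip{a_i}{x})\Big|\le\e F(x)\quad\text{whenever }\smin\le F(x)\le\smax\,,
\]
and $w$ has at most $M$ nonzero entries, where
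\[
M\ls\frac{n}{\e^2}\log\Big(\frac n\e\,\frac{\smax}{\smin}\Big)(\log S)^3\,,\qquad S:=\frac n\e\log\Big(\frac{2\smax}{\smin}\Big)\,.
\]
A randomized algorithm finds such a $w$ with high probability in time
\[
\tilde O\big((\nnz(a_1,\ldots,a_m)+n^\omega+m\tEval)\log(m\smax/\smin)\big)\,.
\]
\end{theorem}

In the running time, $\nnz$ counts nonzero entries, $\omega$ is the exponent of matrix multiplication, and $\tEval$ bounds the cost of one evaluation of a loss. The statement in \cite{JLLS24} also allows $\smin=0$, where both bounds are infinite. Two conventions about the algorithm are spelled out in Section~\ref{sec:prelim}.

The constant reported in \cite{JLLS24} is about $(L/c)^{O(\theta^{-2})}$, while ours is polynomial in $L$, $1/c$, and $1/\theta$. This matters for the Tukey loss $\mathsf T(z):=\min\{z^2,1\}$, which corresponds to the limit $\theta\to0$.

\begin{corollary}[Tukey loss]\label{cor:tukey}
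Let $f_1=\cdots=f_m=\mathsf T$, let $m,R\ge3$, and let $0<\e<\frac12$. There is $w\in\R^m_+$ with at most $n\e^{-2}(\log m)^4(2\log R)^{O(1)}$ nonzero entries such that
\[
\Big|F(x)-\sum_{i=1}^m w_i\mathsf T(\ip{a_i}{x})\Big|\le\e F(x)\quad\text{whenever }\max_i|\ip{a_i}{x}|\le R\,.
\]
\end{corollary}

For $R=n^{O(1)}$, this replaces the factor $n^{1+o(1)}$ of \cite[\S3.4.2]{JLLS24} by $n(\log n)^{O(1)}$.

\subsection{Random halving and multiscale peeling}

It is enough to remove a quarter of the terms at a time. We will find a set $I$ containing at least half the indices, and give each $i\in I$ the weight $1+\xi_i$ for a random sign $\xi_i$. The error is then $\sum_{i\in I}\xi_if_i(\ip{a_i}{x})$. To bound it uniformly over
\[
B_F(s):=\{x\in\R^n:F(x)\le s\}\,,
\]
we cut $B_F(s)$ into successively smaller cells, on which the linear forms indexed by $I$ vary less and less.

\paragraph{One scale.}
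Fix a scale $s'<s$ and normalize each row so that $f_i(1)\approx s'$. The losses grow at most quadratically, so $z^2\ls f_i(z)/s'$ for $|z|\le1$. Hence, in the coordinates $\ip{a_i}{x}$, a cell of $\ell_\infty$ diameter $1$ has squared $\ell_2$ diameter $\ls s/s'$. A perceptron argument cuts it into $m^{O(\tau s/s')}$ pieces, on each of which every coordinate of leverage score at most $\tau$ varies by at most $\frac12$. There are at most $n/\tau$ other coordinates. We \emph{peel} them off: they keep weight $1$ and play no further part.

\paragraph{Why no fixed point is needed.}
Deleting or reweighting some rows changes the leverage scores of the others. This circularity is what usually leads to Lewis weights. Here it is harmless, because each step uses the $\ell_2$ norm on the rows present \emph{before} peeling, and the next step needs $\ell_\infty$ control only on the rows present \emph{after} it. Over $J$ scales we lose at most $nJ/\tau$ rows, so we can afford $\tau\approx nJ/m$. Chaining then gives relative error $\sqrt\tau(\log m)^{3/2}$.

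\paragraph{Comparison to earlier work.}
Two ideas come directly from \cite{JLLS24}: the alternation between $\ell_\infty$ and $\ell_2$ control from one scale to the next, and the use of \ref{P1} in the increment bound \eqref{eq:increment}. The new ingredient is the nested peeling. It removes the need for their weight schemes, along with the contractive iteration, its stability analysis, the perturbation of the losses that initializes it, and the accompanying norm comparisons. Working with random signs also lets us omit their symmetrization lemma and their separate covering estimate at small scales.

Repeated random halving is standard in the $\ell_p$ theory; see \cite{Tal90,MMWY22}. Keeping a few important terms and sampling the others uniformly is familiar from graph sparsification \cite{Kou14}, and \cite{CLM+15} shows that reweighting few rows can make all leverage scores small. For $\ell_p$ losses with $1\le p\le2$, near-linear bounds without Lewis weight sampling appear in \cite{WY23,MO24}. Bounding covering numbers through the perceptron mistake bound is due to Zhang \cite{Zha02}. We use his method where \cite{JLLS24} uses the dual Sudakov inequality.

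\subsection{Preliminaries}\label{sec:prelim}

Logarithms are natural unless a base is shown. We write $[m]:=\{1,\ldots,m\}$ and $\kappa:=\smax/\smin$. Hoeffding's inequality says that a vector $\xi$ of independent uniform signs satisfies $\Pr(|\ip{\xi}{u}|>\lambda\|u\|_2)\le2e^{-\lambda^2/2}$ for every fixed $u$ and $\lambda>0$.

\paragraph{Growth of the losses.}
The following elementary facts are also observed in \cite{JLLS24}.

\begin{lemma}\label{lem:growth}
Let $h$ satisfy \ref{P1} and \ref{P2}, and put $K:=2L^2/c$. Then $h(0)=0$, $h(z-z')\le h(z)+Lh(z')$ for all $z,z'$, and
\begin{equation}\label{eq:growth}
K^{-1}|y/z|^\theta\,h(z)\le h(y)\le K|y/z|\,h(z)\,,\qquad 0<|z|\le|y|\,.
\end{equation}
\end{lemma}

\begin{proof}
For the first claim, take $z=0$ and $\lambda\to\infty$ in \ref{P2}. The second is \ref{P1} for the pair $(z,z-z')$, and it implies $h(-z')\le Lh(z')$. Now let $\lambda:=|y/z|$ and $k:=\lceil\lambda\rceil\le2\lambda$. Telescoping \ref{P1} gives $h(kz)\le kLh(z)$, so by \ref{P2},
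\[
c\lambda^\theta h(z)\le h(\lambda z)\le h(kz)/c\le(2L/c)\lambda h(z)\,.
\]
Passing from $\lambda z$ to $y=\pm\lambda z$ costs at most a factor $L$.
\end{proof}

In particular,
\begin{equation}\label{eq:triangle}
F(x-y)\le2L^2\big(F(x)+F(y)\big)\le4L^2s\,,\qquad x,y\in B_F(s)\,.
\end{equation}
By \eqref{eq:growth}, a loss with $f_i(1)=0$ vanishes identically, and we discard it. Every other loss tends to $0$ at the origin and to $\infty$ at infinity.

\paragraph{Leverage scores.}
Let $V$ be a matrix with $n$ columns, and let $P$ be the orthogonal projection onto its column space. The leverage score of row $i$ is $\sigma_i(V):=\|Pe_i\|_2^2$. These scores sum to $\operatorname{rank}(V)\le n$. The next result is needed only for the running time; for existence one can take $\tilde\sigma_i=\sigma_i(V)$.

\begin{theorem}[\cite{SS11,LMP13,CLM+15}]\label{thm:lev}
Given $V\in\R^{m\times n}$ and $0<\delta<\frac12$, one can compute, in time $\tilde O((\nnz(V)+m+n^\omega)\log(1/\delta))$, numbers $\tilde\sigma_i$ that with probability at least $1-\delta$ satisfy $\sigma_i(V)\le\tilde\sigma_i\le2\sigma_i(V)$ for all $i$.
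\end{theorem}

\paragraph{Conventions for the algorithm.}
The algorithm of \cite[\S2.1.2]{JLLS24} starts from points $\hat z_i>0$ with $f_i(\hat z_i)$ comparable to $\smax$, and is not charged for finding them. We adopt the same convention. If they are not supplied, then by \eqref{eq:growth} a binary search on the exponent finds $\hat z_i$ with $\ls\log(2+|\log(f_i(1)/\smax)|)$ evaluations.

Our failure probability is at most $\exp(-(\log M)^3)$, where $M\ge n$. The sampling step in \cite[\S3.3]{JLLS24} has a failure bound of the same form. Ours is at most $n^{-\ell}$ for every $\ell\le(\log M)^2$, and any larger fixed $\ell$ is reached by enlarging the constant in $M$.

\section{Multiscale peeling}

We work with the decreasing sequence of scales
\[
s_j:=4^{-\theta j}\smax\,,\qquad j=0,1,2,\ldots
\]
We first normalize each loss at each scale, without reference to the rows, and then describe one round of the algorithm.

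\subsection{The width of a loss}

\begin{lemma}[Widths]\label{lem:widths}
For each $i\in[m]$ there are positive numbers $t_{i,0},t_{i,1},\ldots$ such that $t_{i,j+1}\ge t_{i,j}/2$ and, for all $j\ge0$ and $z\in\R$,
\begin{align}
f_i(z)\le4L^2s_j\quad&\Longrightarrow\quad|z|\le t_{i,j}\,,\label{eq:w1}\\
|z|\le t_{i,j}\quad&\Longrightarrow\quad4L^2s_j\,(z/t_{i,j})^2\le f_i(z)\ls s_j\,.\label{eq:w2}
\end{align}
Each $t_{i,j+1}$ is computed from $t_{i,j}$ with one evaluation of $f_i$.
\end{lemma}

\begin{proof}
Drop the index $i$, and put $h:=\sqrt f$ and $r_j:=2LK\sqrt{s_j}=2^{-\theta j}r_0$. By repeatedly doubling or halving any positive number, find $t_0$ with $h(t_0/2)\le r_0<h(t_0)$. For $j\ge1$, define
\[
t_j:=\begin{cases}t_{j-1}/2&\text{if }h(t_{j-1}/2)>r_j\,,\\ t_{j-1}&\text{otherwise.}\end{cases}
\]
By induction, $h(t_j)>r_j$. So \eqref{eq:growth} gives $h(z)>r_j/K$ when $|z|>t_j$, and $h(z)\ge(r_j/K)|z|/t_j$ when $|z|\le t_j$. These are \eqref{eq:w1} and the lower bound in \eqref{eq:w2}.

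For the upper bound, let $k\le j$ be the largest index such that $k=0$ or $t_k=t_{k-1}$. Then $h(t_k/2)\le r_k$, so $h(t_k)\le2Kr_k$. Also $t_k=2^{j-k}t_j$. For $|z|\le t_j$, \eqref{eq:growth} therefore yields
\[
h(z)\le K2^{-\theta(j-k)}h(t_k)\le2K^2r_j\,.\qedhere
\]
\end{proof}

\subsection{The halving algorithm}

Assume $m\ge3$ and set
\[
p:=\lfloor\theta^{-1}\log_4\kappa\rfloor\,,\quad q:=\lceil\theta^{-1}\log_2m\rceil\,,\quad J:=p+q\,,\quad\tau:=\frac{4nJ}{m}\,,\quad\delta:=m^{-3}e^{-(\log m)^3}\,.
\]
These choices ensure that $s_{p+1}<\smin$, that $s_{k+q}\le s_k/m^2$ for all $k$, and that $J\ls\log(m\kappa)$.

\begin{algorithm}[ht]
\caption{$\Halve(F,\smin,\smax)$}
\DontPrintSemicolon
$I_0\gets[m]$.\;
\For{$j=0,1,\ldots,J-1$}{
Let $A_j$ be the matrix with rows $a_i/t_{i,j}$ for $i\in I_j$.\;
Estimate its leverage scores by Theorem~\ref{thm:lev}, and set $I_{j+1}\gets\{i\in I_j:\tilde\sigma_i\le\tau\}$.\;
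}
Draw $\xi\in\{-1,1\}^{I_J}$ uniformly. If $\sum_i\xi_i>0$, replace $\xi$ by $-\xi$.\;
\Return $w$, where $w_i=1+\xi_i$ for $i\in I_J$ and $w_i=1$ otherwise.\;
\end{algorithm}

Suppose that all $J$ estimates succeed. Then
\begin{equation}\label{eq:peeled}
\sigma_i(A_j)\le\tau\qquad\text{for all }0\le j<J\text{ and }i\in I_{j+1}\,.
\end{equation}
Each step removes at most $2n/\tau=m/(2J)$ indices. Hence $|I_J|\ge m/2$, and $w$ has at most $3m/4$ nonzero entries.

\section{Covering number bounds}

Fix sets $I_0\supseteq\cdots\supseteq I_J$ satisfying \eqref{eq:peeled}. Call $T\subseteq\R^n$ a \emph{$j$-cell} if
\[
|\ip{a_i}{x-y}|\le t_{i,j}\qquad\text{for all }x,y\in T\text{ and }i\in I_j\,.
\]
All the geometry we need is contained in the following estimate.

\begin{theorem}\label{thm:cover}
For each $0\le k\le J$, there are partitions $\cP_k,\ldots,\cP_J$ of $B_F(s_k)$, each refining the one before, such that $\cP_j$ consists of $j$-cells and
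\begin{equation}\label{eq:cover}
\log|\cP_j|\le\log(2m+1)\sum_{l=k}^{j-1}\Big\lfloor\frac{16\tau s_k}{s_l}\Big\rfloor\,.
\end{equation}
\end{theorem}

\subsection{Iterative covering}

Each refinement is one application of the perceptron argument (cf.\ \cite{Zha02}).

\begin{lemma}\label{lem:perceptron}
Let $V$ have at most $m$ rows, and let $I$ be a set of rows of leverage score at most $\tau$. The vectors $y$ in the column space of $V$ with $\|y\|_2^2\le\rho$ can be partitioned into at most $(2m+1)^{\lfloor16\tau\rho\rfloor}$ classes, so that $|y_i-y_i'|\le\frac12$ whenever $i\in I$ and $y,y'$ lie in the same class.
\end{lemma}

\begin{proof}
Let $P$ be the orthogonal projection onto the column space. While some $i\in I$ has $|y_i|>\frac14$, take the first such $i$, record the pair $(i,\operatorname{sign}y_i)$, and replace $y$ by $y-\operatorname{sign}(y_i)Pe_i/(4\tau)$. The vector stays in the column space, so $\ip{y}{Pe_i}=y_i$, and each step decreases $\|y\|_2^2$ by
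\[
\frac{|y_i|}{2\tau}-\frac{\sigma_i(V)}{16\tau^2}\ge\frac1{16\tau}\,.
\]
The record is therefore a word of length at most $\lfloor16\tau\rho\rfloor$ in at most $2m$ letters. Group the vectors by their records. Two vectors with the same record are translated by the same amount, after which both have all their $I$-coordinates in $[-\frac14,\frac14]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
By \eqref{eq:triangle} and \eqref{eq:w1}, the set $B_F(s_k)$ is a $k$-cell, so we take $\cP_k:=\{B_F(s_k)\}$. Now let $T\in\cP_j$ with $j<J$, and fix $x_0\in T$. For every $x\in T$, \eqref{eq:w2} and \eqref{eq:triangle} give
\[
\|A_j(x-x_0)\|_2^2=\sum_{i\in I_j}\frac{\ip{a_i}{x-x_0}^2}{t_{i,j}^2}\le\frac{F(x-x_0)}{4L^2s_j}\le\frac{s_k}{s_j}\,.
\]
By \eqref{eq:peeled}, Lemma~\ref{lem:perceptron} applies with $V=A_j$ and $I=I_{j+1}$. Splitting $T$ according to the class of $A_j(x-x_0)$ produces at most $(2m+1)^{\lfloor16\tau s_k/s_j\rfloor}$ parts. If $x,y$ lie in one part and $i\in I_{j+1}$, then $|\ip{a_i}{x-y}|\le t_{i,j}/2\le t_{i,j+1}$. So the parts are $(j+1)$-cells, and we let $\cP_{j+1}$ consist of all of them.
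\end{proof}

\subsection{Sparsification analysis}

We first bound the error of a single round.

\begin{lemma}[One round]\label{lem:round}
There is $C\ls1$ with the following property. Suppose that $m\ge3$ and
\[
\eta(m,\kappa):=C\Big(\frac nm\log(m\kappa)(\log m)^3\Big)^{1/2}\le1\,.
\]
Then with probability at least $1-m^{-1}e^{-(\log m)^3}$, the output $w$ of \Halve{} has at most $3m/4$ nonzero entries, and
\[
\Big|F(x)-\sum_{i=1}^mw_if_i(\ip{a_i}{x})\Big|\le\eta(m,\kappa)F(x)\quad\text{whenever }\smin\le F(x)\le\smax\,.
\]
\end{lemma}

\begin{proof}
For $C$ large enough, the hypothesis forces $\tau\le1$, so $J\le m/4$. Fix any successful outcome of the leverage score estimates. We have already bounded the support of $w$. The error at $x$ is $|\ip{\xi}{v(x)}|$, where
\[
v(x):=\big(f_i(\ip{a_i}{x})\big)_{i\in I_J}\,.
\]
This is unchanged by negating $\xi$, so we may treat $\xi$ as uniform.

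Fix $0\le k\le p$ and take the partitions of $B_F(s_k)$ from Theorem~\ref{thm:cover}. Suppose $x,y$ lie in the same part of $\cP_j$. Factoring a difference of squares and using \ref{P1}, then \eqref{eq:w2} with $I_J\subseteq I_j$, we get
\begin{equation}\label{eq:increment}
\|v(x)-v(y)\|_2^2\le2L^2\sum_{i\in I_J}f_i(\ip{a_i}{x-y})\big(f_i(\ip{a_i}{x})+f_i(\ip{a_i}{y})\big)\ls s_js_k\,.
\end{equation}

Choose a representative of every part, taking $0$ whenever the part contains it. Let $\pi_j(x)$ represent the part of $\cP_j$ containing $x$, and put $u_j(x):=v(\pi_{j+1}(x))-v(\pi_j(x))$. Since $v(\pi_k(x))=v(0)=0$,
\[
v(x)=\sum_{j=k}^{k+q-1}u_j(x)+\big(v(x)-v(\pi_{k+q}(x))\big)\,.
\]
By Cauchy--Schwarz and \eqref{eq:increment}, the last term contributes $\ls\sqrt{m\,s_{k+q}s_k}\le s_k/\sqrt m\le s_k\sqrt\tau$ to the error.

If $s_j>16\tau s_k$, then $|\cP_{j+1}|=1$ by \eqref{eq:cover}, so $u_j=0$. For the other $j$, the map $u_j$ takes at most $|\cP_{j+1}|$ values, each of norm $\ls\sqrt{s_js_k}$ by \eqref{eq:increment}. Summing the geometric series in \eqref{eq:cover} gives $\log|\cP_{j+1}|\ls\tau(s_k/s_j)\log m$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$,
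\[
\max_{x\in B_F(s_k)}|\ip{\xi}{u_j(x)}|\ls\sqrt{s_js_k\log(2|\cP_{j+1}|/\delta)}\ls s_k\sqrt{\tau\log m}+\sqrt{s_js_k}\,(\log m)^{3/2}\,.
\]
Now sum over these $j$. There are at most $q\ls\log m$ of them, and the numbers $\sqrt{s_js_k}$ decrease geometrically from at most $4s_k\sqrt\tau$. Therefore
\begin{equation}\label{eq:sup}
\sup_{x\in B_F(s_k)}|\ip{\xi}{v(x)}|\ls s_k\sqrt\tau\,(\log m)^{3/2}\,.
\end{equation}

Counting the leverage score estimates and all pairs $(k,j)$, the total failure probability is at most $(J+J^2)\delta\le m^2\delta$, as claimed. Finally, if $\smin\le F(x)\le\smax$, then $s_{k+1}<F(x)\le s_k$ for some $0\le k\le p$, and so $s_k\le4F(x)$. The lemma follows from \eqref{eq:sup} and $\tau\ls(n/m)\log(m\kappa)$.
\end{proof}

It remains to iterate.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $M:=C_1n\e^{-2}\log(n\kappa/\e)(\log S)^3$, with $C_1\ge100$ to be chosen. Since $S>2\log2$, we have $M\ge4n$. Start with $F_0:=F$. While $F_t$ has $m_t>M$ terms, let $F_{t+1}$ be its reweighting by $\Halve(F_t,\smin/2,2\smax)$, with the terms of weight zero deleted. Positive multiples of the losses obey the same hypotheses, so every $F_t$ is a valid input.

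\paragraph{The approximation guarantee.}
Write $\eta(\cdot):=\eta(\cdot,4\kappa)$. From $n/\e\le2S$ and $\log\kappa\le S$ we get $\log M=O(\log C_1\cdot\log S)$. Since $S\le n\kappa/\e$, also $\log(4M\kappa)=O(\log C_1\cdot\log(n\kappa/\e))$. Hence
\[
\eta(M)=O\big(C(\log C_1)^2C_1^{-1/2}\,\e\big)\,.
\]
Moreover, for $u\ge1$,
\[
\eta(uM)\le(1+\log u)^2u^{-1/2}\eta(M)=O(u^{-1/4})\,\eta(M)\,.
\]
So we can choose $C_1\ls1$ such that $\sum_t\eta(m_t)\le\e/2$ for every sequence of numbers $m_t>M$ with $m_{t+1}\le\frac34m_t$. In particular, Lemma~\ref{lem:round} applies in every round. Every such sequence also has $\sum_t1/m_t\le4/M\le1$, so the probability that some round fails is at most $e^{-(\log M)^3}$.

Suppose no round fails, and let $\smin\le F(x)\le\smax$. We claim that for every $t$,
\[
|F_t(x)-F(x)|\le2F(x)\sum_{t'<t}\eta(m_{t'})\le\e F(x)\,.
\]
Indeed, the claim for $t$ places $F_t(x)$ in $[F(x)/2,2F(x)]\subseteq[\smin/2,2\smax]$, and Lemma~\ref{lem:round} then gives the claim for $t+1$. The last $F_t$ has at most $M$ terms and is the required sparsifier.

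\paragraph{The running time.}
Abort if a round keeps more than three quarters of its terms. There are then $O(\log m)$ rounds, and all nonzero weights lie in $[1,m^{O(1)}]$. By \eqref{eq:growth}, in each round the width $t_{i,0}$ is reached from $\hat z_i$ in $\ls\log m$ doublings or halvings. The remaining widths take $J$ evaluations per term. Each round also makes $J$ calls to Theorem~\ref{thm:lev}, on rescaled subsets of the original rows, with $\log(1/\delta)=O((\log m)^3)$. Since $J\ls\log(m\kappa)$, the stated bound follows.
\end{proof}

\subsection{The Tukey loss}

\begin{proof}[Proof of Corollary~\ref{cor:tukey}]
We may assume $n/\e^2\le m$, since otherwise all terms can be kept. Define
\[
h(z):=\max\big\{\min\{|z|,1\},\,|z|/R\big\}\,,
\]
so that $h^2=\mathsf T$ on $[-R,R]$. Both functions inside the maximum satisfy \ref{P1} with $L=1$, and hence so does $h$. Next, $h$ is nondecreasing in $|z|$, and $|z|/R\le h(z)\le|z|$. Thus, with $\theta:=1/\log R$ and $\lambda\ge1$,
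\[
h(\lambda z)\ge\max\{1,\lambda/R\}\,h(z)\ge(\lambda/R)^\theta h(z)=e^{-1}\lambda^\theta h(z)\,.
\]
Apply Theorem~\ref{thm:main} to the loss $h^2$ with $\smin=1$ and $\smax=m$. This gives the claimed sparsity. As $F\le m$, it also gives the approximation at every $x$ with $\max_i|\ip{a_i}{x}|\le R$ and $F(x)\ge1$.

If $0<F(x)<1$, then $|\ip{a_i}{x}|<1$ for all $i$, and $y:=x/\sqrt{F(x)}$ satisfies $\sum_i\ip{a_i}{y}^2=1$. So $F(y)=1$ and $\mathsf T(\ip{a_i}{x})=F(x)\,\mathsf T(\ip{a_i}{y})$ for every $i$, and the guarantee at $y$ transfers to $x$. If $F(x)=0$, every term vanishes.
\end{proof}

\end{document}
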